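\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Risk}{\mathsf{Risk}}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\sn}[2]{\|#1\|_{{\rm s}_{#2}}}
\newcommand{\sq}[1]{\sn{#1}{q}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\title{Exact Schatten Risks and the Limits of Simultaneous Optimality\\
in Two-way Sparse Reduced-rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
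\maketitle

\begin{abstract}
In two-way sparse reduced-rank regression, one estimator is known to be nearly rate optimal under all squared Schatten-$q$ losses with $q\in[1,2]$. This paper asks whether that property can be sharpened to exact asymptotic minimaxity. We assume Gaussian noise, a design that is asymptotically an isometry on sparse vectors, and a rank that is small compared with the sparsity levels and with the logarithmic cost of selecting a variable. Under these assumptions we find the exact minimax risk for every $q\in[1,2]$ and every limiting signal strength. Suppose that the costs of selecting rows and columns have the same order, and that the largest allowed signal energy is a fixed multiple, greater than one, of their sum. Then no estimator is asymptotically minimax for two different values of $q$. For some parameters, every estimator that is minimax in Frobenius norm has at least $4/3$ times the nuclear norm risk of the zero matrix. In all other limiting regimes, a single estimator is minimax for every $q$. The upper bounds use exhaustive search and known model parameters.
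\end{abstract}

\section{Introduction}
\label{sec:intro}

Regression with many predictors and many responses is feasible only when the coefficient matrix has some structure. Consider the model
\begin{equation}
\label{eq:model}
Y=XA+Z,
\end{equation}
with responses $Y\in\reals^{n\times m}$, a fixed design $X\in\reals^{n\times p}$, and i.i.d.\ $N(0,\sigma^2)$ entries in $Z$. In \emph{two-way sparse reduced-rank regression}, $A$ has rank $r$, at most $s$ nonzero rows and at most $k$ nonzero columns.

\citet{MMS14} studied this model under the squared Schatten-$q$ losses, which run from the nuclear norm ($q=1$) to the Frobenius norm ($q=2$). Under conditions on the design and the signal strength, they showed that a single estimator comes within a logarithmic factor of the minimax risk for all of these losses at once. For sparse vectors much more is true: one thresholding rule attains the minimax risk up to a factor $1+o(1)$ under a whole range of $\ell_q$ losses \citep{ABDJ06}. We ask whether the matrix result can be improved to the same precision.

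The answer depends on three quantities. Let $D$ be the largest singular value allowed by the parameter space, so that $rD^2$ is the largest possible signal energy. The costs of selecting the rows and the columns are
\begin{equation}
\label{eq:costs}
R_1=2\sigma^2s\log(p/s),\qquad R_2=2\sigma^2k\log(m/k),\qquad\text{and we put } R=R_1+R_2.
\end{equation}
Throughout, the design is asymptotically an isometry on $2s$-sparse vectors, $r=o(s\wedge k)$, and $\sigma^2r(s+k)=o(R)$. The last two requirements hold for any fixed rank if $s,k\to\infty$, $s=o(p)$ and $k=o(m)$. We assume that $R/(rD^2)$ and $(R_1\wedge R_2)/R$ have limits $\rho$ and $\omega$.

\paragraph{Main contributions}
Under these assumptions we prove two results. First, we determine the minimax risk up to a factor $1+o(1)$ for all $q\in[1,2]$ and all $\rho,\omega$. When $0<\rho<1$ and $\omega>0$, it is the value of a $2\times2$ matrix completion problem,
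\[
r^{2/q}D^2\,\min_{x\in\reals}\left\|\begin{pmatrix}x&a_2\\a_1&a_3\end{pmatrix}\right\|_{{\rm s}_q}^2,
\]
where $a_1,a_2,a_3$ are explicit functions of $\rho$ and $\omega$.

Second, we show that in this regime every estimator is bound to a single value of $x$ for all $q$. Since the best $x$ is strictly decreasing in $q$, no estimator is asymptotically minimax for two different Schatten losses. For $\rho\le3/4$ we determine the whole trade-off between the losses. In all other regimes, one estimator is asymptotically minimax for every $q\in[1,2]$. In particular, the obstruction needs sparsity in both directions.

\paragraph{Connection to the literature}
Rates for row-sparse reduced-rank regression were obtained by \citet{BSW12} and \citet{ST19}, and rates for the two-way model with identity design by \citet{YMB16}. \citet{MW15} asked when one estimator can be optimal for a collection of norms. They observed that, for sparse submatrices, an estimator that is rate optimal in Frobenius norm is rate optimal for all $q\in[1,2]$. These results leave constants unspecified, so they cannot detect the conflict found here.

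The constant $2$ in \eqref{eq:costs} is familiar from sparse vectors \citep{DJ94,SC16}, and our formula at $q=2$ is the one that this literature suggests. Our concern is with $q<2$. The selection step below follows the penalized least squares approach of \citet{BM01}. Separate row, column and joint thresholds also occur in exact selection of a submatrix \citep{BIS15}. Our Lemma~\ref{lem:overlap} is related to the all-or-nothing theorems of \citet{BMR20} and \citet{NZ20}, and it shares with the latter the idea of first restricting the noise along the true signal. We need a version in which one block of the signal is known.

The closest precedent for a loss-dependent optimum is \citet{GD17}; see also \citet{DGJ18}. In the dense spiked model of fixed rank, they reduce the loss of a singular value shrinker to $2\times2$ blocks, and find different optimal shrinkers for different norms. Our completion problem has the form of one such block, and that reduction is their idea. In their setting random matrix theory fixes the block. Here an adversary chooses it, and may divide the selection costs unevenly among the $r$ directions. The main technical step, Lemma~\ref{lem:key}, is a singular value inequality which shows that the even division is least favorable for every $q\in[1,2]$. Our lower bounds apply to all estimators.

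\paragraph{Organization}
Section~\ref{sec:method} defines the estimators and Section~\ref{sec:num} works out an example. Section~\ref{sec:theory} states the upper and lower bounds. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:proof} contains the proofs.

\paragraph{Notation}
For a matrix $M$, write $M'$ for its transpose, $\supp(M)$ for its set of nonzero rows, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for its singular values. The norm $\sq{M}$ is the $\ell_q$ norm of the singular values, $\fn{M}=\sn{M}{2}$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Coordinate vectors are denoted by $e_i$. For an orthogonal projection $P$, put $P^\perp=I-P$. We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$, and $a\sim b$ means $a/b\to1$. The letter $C$ denotes absolute constants.

\section{Methodology}
\label{sec:method}

\subsection{Main Algorithm}

Let $\delta$ be the smallest number such that
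\begin{equation}
\label{eq:rip}
\big|\|Xv\|^2-\|v\|^2\big|\le\delta\|v\|^2\quad\text{for all $v$ with at most $2s$ nonzero entries,}
\end{equation}
and put $\nu=\delta+\sigma\sqrt{r(s+k)/R}$. Let $\mathcal M$ be the set of $p\times m$ matrices of rank at most $r$ with at most $s$ nonzero rows and $k$ nonzero columns. The first step computes
\begin{equation}
\label{eq:pls}
\wt A\in\mathop{\rm arg\,min}_{B\in\mathcal M}\ \big\{\fn{Y-XB}^2+(1+\sqrt\nu)\,\pen(B)\big\},
\end{equation}
where
\[
\pen(B)=2\sigma^2\big\{|\supp(B)|\log(p/s)+|\supp(B')|\log(m/k)\big\}.
\]
The second step multiplies $\wt A$ by a constant that depends on the loss.

To see why the second step helps, partition $A$ into four blocks according to whether a row or column is selected by \eqref{eq:pls}. To first order, $\wt A$ recovers the selected block exactly and misses the other three. The error on the selected block is therefore ours to choose. In Frobenius norm the best choice is zero. For $q<2$, an error on that block can be useful, because it brings the whole error matrix closer to rank $r$.

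\subsection{The Shrinkage Factor}

For $\rho\in(0,1)$ and $\omega\in[0,1/2]$, define nonnegative numbers $a_j=a_j(\rho,\omega)$ by
\begin{equation}
\label{eq:a}
a_0^2=1-\rho,\quad a_1^2=(\omega\rho)\wedge\{a_0(1-a_0)\},\quad
a_2^2=\frac{a_0^2(\rho-a_1^2)}{a_0^2+a_1^2},\quad
a_3^2=\frac{a_1^2(\rho-a_1^2)}{a_0^2+a_1^2}.
\end{equation}
They will be the sizes of the four blocks in the least favorable case. Direct calculation gives
\begin{equation}
\label{eq:aprop}
a_0a_3=a_1a_2,\qquad a_1^2+a_2^2+a_3^2=\rho.
\end{equation}
The inequality $a_1\le a_2$ is equivalent to $a_1^2\le a_0(1-a_0)$, with the same case of equality. Hence
\begin{equation}
\label{eq:dichotomy}
\text{either } a_1=a_2,\quad\text{or}\quad a_1<a_2\text{ and }a_1^2=\omega\rho.
\end{equation}
In both cases $a_1^2\le\omega\rho$ and $a_2^2\le(1-\omega)\rho$. Now set
\begin{equation}
\label{eq:E}
E(x)=\begin{pmatrix}x&a_2\\a_1&a_3\end{pmatrix},\qquad \wh A_x=(1-x/a_0)\,\wt A.
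\end{equation}
The matrix $E(a_0)$ has rank one and norm one, and it corresponds to the zero estimator.

\begin{lemma}
\label{lem:xq}
Let $0<\rho<1$ and $0<\omega\le1/2$. For each $q\in[1,2]$, the function $x\mapsto\sq{E(x)}$ has a unique minimizer $x_q$ on $\reals$. The map $q\mapsto x_q$ is strictly decreasing, with $x_1=a_0\wedge a_3$ and $x_2=0$. Whenever $x_q<a_0$, and in particular for $q>1$, it solves
\begin{equation}
\label{eq:xq}
x=a_3\,\frac{\sinh((2-q)t)}{\sinh(qt)},\qquad t=\frac12\log\frac{\sigma_1(E(x))}{\sigma_2(E(x))}.
\end{equation}
\end{lemma}

For these values of $\rho$ and $\omega$, our estimator for the Schatten-$q$ loss is $\wh A_{x_q}$.

\section{Numerical Illustration}
\label{sec:num}

Take $\omega=1/2$, so that rows and columns are equally costly. Then $a_1^2=a_2^2=a_0(1-a_0)$ and $a_3=1-a_0$. Table~\ref{tab} evaluates the formulas of Section~\ref{sec:theory}; no simulation is involved.

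\begin{table}[h]
\centering
\caption{\label{tab}Limiting maximum risks for $\omega=1/2$, in units of $r^{2/q}D^2$.}
\smallskip
\begin{tabular}{lcccc}
\hline\hline
$\rho$ & $0.19$ & $5/9$ & $3/4$ & $8/9$\\
\hline
Minimax Frobenius risk & $0.19$ & $5/9$ & $3/4$ & $8/9$\\
Frobenius risk of any nuclear-minimax rule is at least & $0.20$ & $2/3$ & $1$ & $1$\\
\hline
Minimax nuclear risk & $0.36$ & $8/9$ & $1$ & $1$\\
Nuclear risk of any Frobenius-minimax rule is at least & $0.37$ & $1$ & $5/4$ & $4/3$\\
\hline
Optimal factor $1-x_1/a_0$ for the nuclear norm & $8/9$ & $1/2$ & $0$ & $0$\\
\hline\hline
\end{tabular}
\end{table}

The zero estimator has risk $1$ in these units. It can be improved in Frobenius norm as soon as $\rho<1$, but in nuclear norm only when $\rho<3/4$. Moreover, the nuclear risk of a Frobenius-minimax rule is at least $(1-a_0)(1+3a_0)$. So for $5/9<\rho<1$, every such rule has a larger maximum nuclear risk than the rule that ignores the data.

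\section{Theoretical Properties}
\label{sec:theory}

\subsection{Minimax Upper Bounds}

We use the parameter space of \citet{MMS14}. For $d>0$ and $\gamma>1$, it is
\[
\Theta=\{A\in\mathcal M:\ \gamma d\ge\sigma_1(A)\ge\sigma_r(A)>d\},\qquad\text{and}\quad D=\gamma d.
\]
Write
\[
\Risk_q(\wh A)=\sup_{A\in\Theta}\E\sq{\wh A-A}^2,\qquad \Risk_q^*=\inf_{\wh A}\Risk_q(\wh A),
\]
where estimators may be randomized. All parameters may depend on $n\to\infty$. We call $\wh A$ \emph{asymptotically minimax for $q$} if $\Risk_q(\wh A)\sim\Risk_q^*$.

\begin{condition}
\label{cond}
We have $\delta\to0$, $r=o(s\wedge k)$ and $\sigma^2r(s+k)=o(R)$. In addition,
\[
\frac{R}{rD^2}\to\rho\in[0,\infty],\qquad \frac{R_1\wedge R_2}{R}\to\omega\in[0,1/2].
\]
\end{condition}

The design requirement holds for orthonormal columns. It also holds with probability tending to one for i.i.d.\ $N(0,1/n)$ entries when $s\log(ep/s)=o(n)$, so $p$ and $m$ may be much larger than $n$. The two limits always exist along subsequences. We distinguish three regimes:
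\[
\text{\emph{weak}: }\rho\ge1;\qquad
\text{\emph{separable}: }\rho<1\text{ and }\rho\omega=0;\qquad
\text{\emph{coupled}: }0<\rho<1\text{ and }\omega>0.
\]

\begin{theorem}
\label{thm:upper}
Assume Condition~\ref{cond} and fix $q\in[1,2]$.
\begin{enumerate}
\item[(i)] In every regime, $\Risk_q(0)\le r^{2/q}D^2$ and
\[
\Risk_q(\wt A)\le(1+o(1))\,r^{2/q-1}\big(R_1^{q/2}+R_2^{q/2}\big)^{2/q}.
\]
\item[(ii)] In the coupled regime,
\[
\Risk_q(\wh A_x)\le(1+o(1))\,r^{2/q}D^2\sq{E(x)}^2
\]
holds for $x=x_q$. If $a_3\le a_0$, it holds for every fixed $x\in[0,x_1]$.
\end{enumerate}
\end{theorem}

By \eqref{eq:aprop}, $(a_0+a_3)^2+(a_2-a_1)^2=1$. Thus $a_3\le1-a_0$, and $a_3\le a_0$ holds whenever $\rho\le3/4$.

\subsection{Minimax Lower Bounds}

\begin{theorem}
\label{thm:lower}
Assume Condition~\ref{cond} and let $\wh A$ be any sequence of estimators. The following bounds hold uniformly in $q\in[1,2]$.
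\begin{enumerate}
\item[(i)] In the weak regime, $\Risk_q(\wh A)\ge(1-o(1))\,r^{2/q}D^2$.
\item[(ii)] In the separable regime, $\Risk_q(\wh A)\ge(1-o(1))\,r^{2/q-1}(R_1^{q/2}+R_2^{q/2})^{2/q}$.
\item[(iii)] In the coupled regime, there are numbers $x^{(n)}\in[0,x_1]$, which depend on $\wh A$ but not on $q$, such that
\[
\Risk_q(\wh A)\ge(1-o(1))\,r^{2/q}D^2\sq{E(x^{(n)})}^2 .
\]
\end{enumerate}
\end{theorem}

Together, the two theorems answer the question of Section~\ref{sec:intro}.

\begin{corollary}
\label{cor}
Assume Condition~\ref{cond}. For every $q\in[1,2]$,
\[
\Risk_q^*\sim
\begin{cases}
r^{2/q}D^2&\text{in the weak regime},\\
r^{2/q-1}\big(R_1^{q/2}+R_2^{q/2}\big)^{2/q}&\text{in the separable regime},\\
r^{2/q}D^2\sq{E(x_q)}^2&\text{in the coupled regime}.
\end{cases}
\]
In the first two regimes, the estimators $0$ and $\wt A$, respectively, are asymptotically minimax for all $q\in[1,2]$. In the coupled regime, if $\wh A$ is asymptotically minimax for $q$, then for every other $\tilde q\in[1,2]$,
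\begin{equation}
\label{eq:conflict}
\liminf_{n\to\infty}\frac{\Risk_{\tilde q}(\wh A)}{\Risk^*_{\tilde q}}\ \ge\ \frac{\sn{E(x_q)}{\tilde q}^2}{\sn{E(x_{\tilde q})}{\tilde q}^2}\ >\ 1 .
\end{equation}
\end{corollary}

\begin{remark}[The trade-off]
In the coupled regime with $a_3\le a_0$, the theorems describe all the best attainable risk profiles. Along a subsequence, any estimator is matched or improved for all $q$ at once by some $\wh A_x$ with $x\in[0,a_3]$. For such $x$,
\[
\fn{E(x)}^2=\rho+x^2,\qquad \sn{E(x)}{1}^2=(a_1+a_2)^2+(a_3-x)^2.
\]
Hence the excess risks $\mathcal E_q=\{\Risk_q(\wh A)-\Risk_q^*\}/(r^{2/q}D^2)$ of any estimator satisfy
\[
\sqrt{\mathcal E_1}+\sqrt{\mathcal E_2}\ge a_3-o(1),
\]
and each of these $\wh A_x$ attains equality in the limit.
\end{remark}

\begin{remark}[Rates]
The conflict concerns constants only. For $\rho<1$ we have $\Risk_q^*\ge(1-o(1))r^{2/q-1}R$. So $\wt A$ is within a factor $2^{2/q-1}+o(1)$ of the minimax risk for every $q\in[1,2]$. This is consistent with the rate results of \citet{MMS14} and \citet{MW15}.
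\end{remark}

\section{Conclusion and Discussion}
\label{sec:disc}

Under Condition~\ref{cond}, simultaneous near optimality can be improved to simultaneous asymptotic minimaxity if and only if the problem is not in the coupled regime. The cause of the failure is the block of size $a_3$, where missed rows meet missed columns. This block is negligible if one selection cost dominates or the signal is very strong. Otherwise each Schatten norm responds to it with a different amount of shrinkage.

Several questions remain. The estimator \eqref{eq:pls} searches over supports, and we make no claim about polynomial time. It uses $s,k,r,\sigma$ and $\delta$, and the shrinkage factor also uses $D$. The lower bounds allow an estimator all of this knowledge. We have not treated designs with $\delta$ bounded away from zero, or ranks for which $\sigma^2r(s+k)$ is comparable to $R$. Our upper bound also relies on the concavity of $t\mapsto t^{q/2}$, so the case $q>2$ needs a different argument.

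\section{Proofs}
\label{sec:proof}

By scaling, take $\sigma=1$. We write the proofs for $R_1\le R_2$. For those $n$ with $R_1>R_2$, exchange the roles of rows and columns. This is legitimate because the conclusion of Lemma~\ref{lem:select} is symmetric, and the lower bound uses the design only through \eqref{eq:rip}.

We use two standard facts about Schatten norms \citep{McC67}. They are strictly convex for $1<q<\infty$. For positive semidefinite matrices $S_i$ and $q\le2$, one has $\mathrm{tr}(\sum_iS_i)^{q/2}\le\sum_i\mathrm{tr}\,S_i^{q/2}$. Consequently,
\begin{equation}
\label{eq:subadd}
\Big\|\sum_iM_i\Big\|_{{\rm s}_q}^q\le\sum_i\sq{M_i}^q,\qquad 1\le q\le2,
\end{equation}
if the $M_i$ have mutually orthogonal column spaces, or mutually orthogonal row spaces.

\subsection{Proof of Lemma~\ref{lem:xq}}

All the $a_j$ are positive. For $-a_3<x<a_0$, the singular values $\tau_1\ge\tau_2$ of $E(x)$ satisfy
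\[
\tau_1^2+\tau_2^2=x^2+\rho,\qquad \tau_1\tau_2=a_3(a_0-x),\qquad
(\tau_1-\tau_2)^2=(x+a_3)^2+(a_2-a_1)^2.
\]
So $\tau_1>\tau_2>0$. Define
\begin{equation}
\label{eq:mu}
\mu=\frac{\tau_1^q-\tau_2^q}{\tau_1^2-\tau_2^2}>0,\qquad
\lambda=\frac{\tau_1^2\tau_2^q-\tau_1^q\tau_2^2}{\tau_1^2-\tau_2^2}\ge0,
\qquad\text{so that}\quad \tau_j^{q-2}=\mu+\lambda\tau_j^{-2}.
\end{equation}
With $t=\frac12\log(\tau_1/\tau_2)$ we have $\lambda/\mu=\tau_1\tau_2\sinh((2-q)t)/\sinh(qt)$. The convex function $\varphi_q(x)=\sq{E(x)}^q$ therefore has derivative
\begin{equation}
\label{eq:deriv}
\varphi_q'(x)=\frac q2\sum_j\tau_j^{q-2}\frac{d\tau_j^2}{dx}
=q\Big(\mu x-\frac{\lambda}{a_0-x}\Big)
=q\mu\Big(x-a_3\frac{\sinh((2-q)t)}{\sinh(qt)}\Big).
\end{equation}

Let $q>1$. The last bracket is nonpositive at $x=0$. As $x\uparrow a_0$ we have $t\to\infty$, and the bracket tends to $a_0$. So it has a zero in $[0,a_0)$, which is the unique minimizer by strict convexity. For $q=2$ this zero is $0$.

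For $q=1$ the bracket equals $x-a_3$. On $[a_0,\infty)$ we have $\varphi_1(x)^2=(x+a_3)^2+(a_2-a_1)^2$, which is strictly increasing. Hence $a_0\wedge a_3$ is the unique minimizer.

Finally, let $q<\tilde q$. If $x_q=a_0$, then $x_{\tilde q}<x_q$ by the above. Otherwise $\varphi_q'(x_q)=0$. The ratio of hyperbolic sines is strictly decreasing in $q$, so $\varphi_{\tilde q}'(x_q)>0$ and again $x_{\tilde q}<x_q$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Analysis of $\wt A$.}
Let $P$ and $Q$ be the coordinate projections onto the nonzero rows and the nonzero columns of $\wt A$.

\begin{lemma}
\label{lem:select}
Under Condition~\ref{cond}, there is a random variable $\zeta\ge0$ with $\sup_{A\in\Theta}\E\zeta^2=o(R)$ such that
\begin{gather*}
\fn{\wt A-PAQ}\le\zeta,\qquad \fn{A-PAQ}\le\sqrt R+\zeta,\\
\fn{P^\perp AQ}\le\sqrt{R_1}+\zeta,\qquad \fn{PAQ^\perp}\le\sqrt{R_2}+\zeta .
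\end{gather*}
\end{lemma}

\begin{proof}
Since $\nu\to0$, we may assume $\nu\le1/2$. Let $S=\supp(A)$ and $J=\supp(A')$. For $S_1\subset S^{\rm c}$ and $J_1\subset J^{\rm c}$ with $|S_1|\le s$ and $|J_1|\le k$, put
\[
w(S_1,J_1)=2|S_1|\log(p/s)+2|J_1|\log(m/k)\le R.
\]
Let $G(S_1,J_1)$ be the supremum of $\langle Z,X\Delta\rangle/\fn{X\Delta}$ over nonzero $\Delta$ of rank at most $2r$ supported on $(S\cup S_1)\times(J\cup J_1)$. This is a $1$-Lipschitz function of $Z$. A standard Gaussian $a\times b$ matrix has expected operator norm at most $\sqrt a+\sqrt b$ \citep{DS01}, so
$\E G(S_1,J_1)\le\sqrt{2r}(\sqrt{2s}+\sqrt{2k})\le\sqrt{8r(s+k)}$.
By Gaussian concentration, $G$ exceeds its mean by $\sqrt w+\sqrt{2(s+k)}+u$ with probability at most $e^{-w/2-(s+k)-u^2/2}$. Moreover,
\[
\sum_{S_1,J_1}e^{-w(S_1,J_1)/2}\le(1+s/p)^p(1+k/m)^m\le e^{s+k}.
\]
Thus $\Xi=\max_{S_1,J_1}(G-\sqrt w)_+$ satisfies $\Prob\{\Xi>5\sqrt{r(s+k)}+u\}\le e^{-u^2/2}$, and $\E\Xi^2\le Cr(s+k)$.

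From now on let $w=w(\supp(\wt A)\setminus S,\ \supp(\wt A')\setminus J)$. Each $B\in\{PAQ,AQ,PA,A\}$ belongs to $\mathcal M$ and is supported on $S\times J$. Comparing $\wt A$ with $B$ in \eqref{eq:pls} gives
\begin{equation}
\label{eq:basic}
\begin{split}
\fn{X(\wt A-A)}^2-\fn{X(B-A)}^2+(1+\sqrt\nu)\{\pen(\wt A)-\pen(B)\}\\
\le2(1+\delta)\fn{\wt A-B}(\sqrt w+\Xi).
\end{split}
\end{equation}
The choice $B=A$ yields $\fn{\wt A-A}\le C(\sqrt R+\Xi)$. For all four choices, the matrices $\wt A-PAQ$, $B-PAQ$ and $A-B$ have disjoint supports. Hence
\[
\fn{\wt A-A}^2=\fn{\wt A-B}^2+\fn{B-A}^2,\qquad \fn{B-PAQ}\le\fn{\wt A-B}.
\]
Using \eqref{eq:rip} in \eqref{eq:basic}, we obtain
\begin{equation}
\label{eq:basic2}
\big(\fn{\wt A-B}-\sqrt w\big)^2\le w+(1+\sqrt\nu)\{\pen(B)-\pen(\wt A)\}+\Gamma,
\end{equation}
where $\Gamma=C(\delta R+\Xi\sqrt R+\Xi^2)$ satisfies $\E\Gamma\le C\nu R$.

For $B=PAQ$ we have $\pen(B)-\pen(\wt A)\le-w$. So \eqref{eq:basic2} gives $w\le\Gamma/\sqrt\nu$ and $\fn{\wt A-PAQ}\le\sqrt w+\sqrt\Gamma$. For $B=AQ$, $PA$ and $A$, the penalty difference is at most $R_1$, $R_2$ and $R$, respectively. All four claims now follow with $\zeta=\nu^{1/4}\sqrt R+2\sqrt w+\sqrt\Gamma$, and $\E\zeta^2\le C\sqrt\nu R$.
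\end{proof}

\paragraph{A singular value inequality.}
The next lemma controls the singular values of $E(x)$ when its rows and columns are rescaled. The bound is linear in the squared weights, and it is an equality when all weights equal one.

\begin{lemma}
\label{lem:key}
Let $0<\rho<1$, $0<\omega\le1/2$, $0\le x\le a_3$ and $x<a_0$. Let $\tau_1\ge\tau_2$ be the singular values of $E=E(x)$, and put $\alpha=a_3^2/(a_2^2+a_3^2)$. For $w_0,\dots,w_3\ge0$ with $w_0w_3=w_1w_2$, the matrix
\[
E_w=\begin{pmatrix}xw_0&a_2w_2\\a_1w_1&a_3w_3\end{pmatrix}
\]
satisfies
\begin{equation}
\label{eq:key}
\frac{\sigma_1^2(E_w)}{\tau_1^2}+\frac{\sigma_2^2(E_w)}{\tau_2^2}
\le\alpha(w_0^2+w_3^2)+(1-\alpha)(w_1^2+w_2^2).
\end{equation}
\end{lemma}

\begin{proof}
By continuity, assume that all $w_j>0$. Define
\[
H_w=\begin{pmatrix}-\sqrt\alpha\,w_0&\sqrt{1-\alpha}\,w_2\\ \sqrt{1-\alpha}\,w_1&\sqrt\alpha\,w_3\end{pmatrix}.
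\]
The right side of \eqref{eq:key} is $\sigma_1^2(H_w)+\sigma_2^2(H_w)$. Also $|\det H_w|=w_1w_2=|\det E_w|/(\tau_1\tau_2)$. So the pairs $(\sigma_j(E_w)/\tau_j)_{j=1,2}$ and $(\sigma_j(H_w))_{j=1,2}$ have the same product. By convexity of $y\mapsto y^2+(w_1w_2/y)^2$, it suffices to prove
\begin{equation}
\label{eq:sandwich}
\sigma_2(H_w)\,\tau_1\le\sigma_1(E_w)\le\sigma_1(H_w)\,\tau_1.
\end{equation}
We use the following fact twice: among $2\times2$ matrices with a given determinant, $\sigma_1$ increases with the Frobenius norm.

Let $H$ denote $H_w$ with all weights equal to one. It is orthogonal, and its second column is parallel to that of $E$. Hence $E=HL$ with $L$ lower triangular and $\sigma_1(L)=\tau_1$. Put $h=w_0/w_2=w_1/w_3$, $\Lambda_1=\diag(w_2,w_3)$ and $\Lambda_2=\diag(h,1)$. Then $E_w=\Lambda_1E\Lambda_2$ and $H_w=\Lambda_1H\Lambda_2$, so
\[
E_w=H_wL_h,\qquad L_h=\Lambda_2^{-1}L\Lambda_2 .
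\]
The matrix $L_h$ is $L$ with its off-diagonal entry multiplied by $h$. Thus $\sigma_1(L_h)\le\tau_1$ if $h\le1$, and $\sigma_1(L_h)\ge\tau_1$ if $h\ge1$. This proves the upper bound in \eqref{eq:sandwich} when $h\le1$, and the lower bound when $h\ge1$.

To remove the restrictions on $h$, consider the swaps $w_0\leftrightarrow w_3$ and $w_1\leftrightarrow w_2$. Each preserves the constraint on the weights, the singular values of $H_w$, and $\det E_w$. Since $x\le a_3$ and $a_1\le a_2$, the arrangement with $w_0\le w_3$ and $w_1\le w_2$ maximizes $\fn{E_w}$, and hence $\sigma_1(E_w)$. It has $h^2=w_0w_1/(w_2w_3)\le1$, so the upper bound holds for every arrangement. The opposite arrangement minimizes $\sigma_1(E_w)$ and has $h\ge1$, so the lower bound holds for every arrangement too.
\end{proof}

\paragraph{Analysis of the shrinkage step.}

\begin{lemma}
\label{lem:det}
Let $0<\rho<1$, $0<\omega\le1/2$, $q\in[1,2]$, $x\in[0,x_1]$ and $x<a_0$. Suppose that $x=x_q$ or $a_3\le a_0$. There is a finite $K=K(\rho,\omega,q,x)$ with the following property. For every $M$ of rank $r$ with $\sigma_1(M)\le1$, and all orthogonal projections $P,Q$,
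\begin{align*}
\frac1r\sq{M-(1-x/a_0)PMQ}^q\le\sq{E(x)}^q
&+K\Big(\frac{\fn{M-PMQ}^2}r-\rho\Big)_+\\
&+K\Big(\frac{\fn{P^\perp MQ}^2}r-\omega\rho\Big)_+ .
\end{align*}
\end{lemma}

\begin{proof}
Choose an orthonormal basis $u_1,\dots,u_r$ of the column space of $M$ that diagonalizes the quadratic form $u\mapsto\|Pu\|^2$. Then the spaces $\mathrm{span}(Pu_i,P^\perp u_i)$ are mutually orthogonal. Write $M=\sum_iu_iy_i'$, where $y_i=M'u_i$ has norm at most one. Put
\[
\begin{pmatrix}z_{i0}&z_{i2}\\z_{i1}&z_{i3}\end{pmatrix}
=\begin{pmatrix}\|Pu_i\|\\ \|P^\perp u_i\|\end{pmatrix}
\begin{pmatrix}\|Qy_i\|&\|Q^\perp y_i\|\end{pmatrix}.
\]
Then $z_{i0}z_{i3}=z_{i1}z_{i2}$, and
\begin{equation}
\label{eq:z}
\sum_{j=0}^3z_{ij}^2\le1,\qquad
\sum_i\sum_{j=1}^3z_{ij}^2=\fn{M-PMQ}^2,\qquad
\sum_iz_{i1}^2=\fn{P^\perp MQ}^2 .
\end{equation}
The matrices $M_i=u_iy_i'-(1-x/a_0)Pu_iy_i'Q$ have mutually orthogonal column spaces. By \eqref{eq:subadd}, it is enough to bound $r^{-1}\sum_i\sq{M_i}^q$.

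Each $M_i$ has the same nonzero singular values as $E_w$ with $w_j=z_{ij}/a_j$. By concavity of $y\mapsto y^{q/2}$, followed by \eqref{eq:mu} and Lemma~\ref{lem:key},
\begin{equation}
\label{eq:tangent}
\sq{M_i}^q-\sq{E(x)}^q\le\frac q2\sum_{l=1}^2\tau_l^{q-2}\{\sigma_l^2(E_w)-\tau_l^2\}
\le\frac q2\sum_{j=0}^3c_j(z_{ij}^2-a_j^2),
\end{equation}
where
\[
c_0=\frac{\mu x^2+\lambda\alpha}{a_0^2},\quad
c_1=\mu+\frac{\lambda(1-\alpha)}{a_1^2},\quad
c_2=\mu+\frac{\lambda(1-\alpha)}{a_2^2},\quad
c_3=\mu+\frac{\lambda\alpha}{a_3^2}.
\]

We claim that $0\le c_0\le c_3=c_2\le c_1$. The equality follows from the definition of $\alpha$, and the last inequality from $a_1\le a_2$. If $a_3\le a_0$, then $c_0\le c_3$ term by term. If $x=x_q$, then \eqref{eq:deriv} gives $\lambda=\mu x(a_0-x)$, so $c_0\le\mu x/a_0\le\mu\le c_3$.

The last sum in \eqref{eq:tangent} can therefore be written with nonnegative coefficients as
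\[
c_0\Big(\sum_{j=0}^3z_{ij}^2-1\Big)+(c_2-c_0)\Big(\sum_{j=1}^3z_{ij}^2-\rho\Big)+(c_1-c_2)(z_{i1}^2-\omega\rho).
\]
Here we replaced $a_1^2$ by $\omega\rho$, which \eqref{eq:dichotomy} allows because $c_1=c_2$ when $a_1=a_2$. The first term is nonpositive. Averaging over $i$ and using \eqref{eq:z} proves the lemma with $K=c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The bound for the zero estimator is immediate. The matrix $\wt A-PAQ$ has rank at most $2r$, so for $\eta\in[0,1]$ Lemma~\ref{lem:select} gives
\begin{equation}
\label{eq:triangle}
\sq{\eta\wt A-A}\le\sq{A-\eta PAQ}+(2r)^{1/q-1/2}\zeta.
\end{equation}
The last term has second moment $o(r^{2/q-1}R)$, uniformly over $\Theta$.

For (i), write $A-PAQ=P^\perp AQ+AQ^\perp$, and let $y_1,y_2$ be the Frobenius norms of the two summands. They have orthogonal row spaces and rank at most $r$. By \eqref{eq:subadd},
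\[
\sq{A-PAQ}\le r^{1/q-1/2}(y_1^q+y_2^q)^{1/q}.
\]
By Lemma~\ref{lem:select}, the point $(y_1,y_2)$ lies within distance $2\zeta$ of the set
$\{v\in[0,\infty)^2:v_1^2\le R_1,\ v_1^2+v_2^2\le R\}$.
The function $u\mapsto u^{q/2}+(R-u)^{q/2}$ is nondecreasing on $[0,R/2]$, and $R_1\le R/2$. Hence
$(y_1^q+y_2^q)^{1/q}\le(R_1^{q/2}+R_2^{q/2})^{1/q}+3\zeta$.
Now use \eqref{eq:triangle} with $\eta=1$ and Minkowski's inequality.

For (ii), the case $x=a_0$ is the zero estimator. Otherwise put $\eta=1-x/a_0$ and apply Lemma~\ref{lem:det} to $M=A/D$. We have $R/(rD^2)\to\rho$ and $R_1/(rD^2)\to\omega\rho$. So by Lemma~\ref{lem:select}, both positive parts tend to zero in probability, uniformly over $\Theta$. Since $\sq{A-\eta PAQ}\le2r^{1/q}D$ always, it follows that
\[
\sup_{A\in\Theta}\E\sq{A-\eta PAQ}^2\le r^{2/q}D^2\big\{\sq{E(x)}^2+o(1)\big\}.
\]
Together with \eqref{eq:triangle}, this proves (ii).
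\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Construction of the prior.}
The same prior will serve for all $q$. Fix $\epsilon\in(0,1/2)$, and set
\[
\bar\rho=(1-2\epsilon)\Big(\frac R{rD^2}\wedge1\Big),\qquad b_j=a_j(\bar\rho,\omega),\qquad
\bar E(x)=\begin{pmatrix}x&b_2\\b_1&b_3\end{pmatrix}.
\]
Since $b_1^2\le\omega\bar\rho$ and $b_2^2\le(1-\omega)\bar\rho$, for large $n$ we have
\begin{equation}
\label{eq:budget}
rD^2b_1^2\le(1-\epsilon)R_1,\quad rD^2b_2^2\le(1-\epsilon)R_2,\quad
rD^2(b_1^2+b_2^2+b_3^2)\le(1-\epsilon)R.
\end{equation}

Put $s_0=\lfloor s/r\rfloor-1$ and $p_0=\lfloor p/s\rfloor$. Choose $rs_0$ disjoint subsets of $\{r+1,\dots,p\}$, each of size $p_0$, and call them \emph{row slots}. Assign $s_0$ slots to each $i\le r$. In every slot pick one index, uniformly and independently. Let $f_i\in\reals^p$ equal $s_0^{-1/2}$ at the indices picked in the slots of $i$, and zero elsewhere. Construct $g_i\in\reals^m$ independently in the same way, using $k_0=\lfloor k/r\rfloor-1$ \emph{column slots} of size $m_0=\lfloor m/k\rfloor$ for each $i$. If $\omega=0$, then $b_1=b_3=0$; in that case use no row slots and set $f_i=0$.

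Let $\xi$ denote all the picks, and let $\pi$ be its law. With $U_i=[e_i,f_i]$ and $V_i=[e_i,g_i]$, define
\[
A_\xi=D\sum_{i=1}^rU_i\bar E(b_0)V_i'=A_0+H_\xi,\qquad A_0=Db_0\sum_{i=1}^re_ie_i'.
\]
The matrix $A_\xi$ has $r$ nonzero singular values, all equal to $D$, and it belongs to $\Theta$. The part $A_0$ is deterministic. The random part satisfies $\fn{H_\xi}^2=rD^2\bar\rho\le R$. Expectations below are over $\xi\sim\pi$ and the data.

\paragraph{Analysis of the posterior.}

\begin{lemma}
\label{lem:overlap}
Let $\bar f_i=\E[f_i\mid Y]$ and $\bar g_i=\E[g_i\mid Y]$. Under Condition~\ref{cond},
\[
\frac1r\sum_{i=1}^r\E\big(\|\bar f_i\|^2+\|\bar g_i\|^2\big)\to0 .
\]
\end{lemma}

\begin{proof}
Fix the true value $\xi$. For another configuration $\tilde\xi$, let $T$ be the set of slots in which the two agree. There are at most $2^{s+k}$ possible sets $T$. The overlaps $\alpha_i=\langle f_i,\tilde f_i\rangle$ and $\beta_i=\langle g_i,\tilde g_i\rangle$ lie in $[0,1]$ and depend only on $T$. Define
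\[
\Omega_T=\frac1r\sum_i(R_1\alpha_i+R_2\beta_i).
\]

Where $H_\xi$ and $H_{\tilde\xi}$ are both nonzero, their entries are equal. Let $F_T$ be this common part; given $\xi$, it depends only on $T$. Then $N=H_{\tilde\xi}-F_T$ has support disjoint from that of $H_\xi$. Moreover,
\begin{equation}
\label{eq:common}
\fn{F_T}^2=D^2\sum_i(b_1^2\alpha_i+b_2^2\beta_i+b_3^2\alpha_i\beta_i)\le(1-\epsilon)\Omega_T .
\end{equation}
Indeed, the $i$th terms on the two sides are affine in each of $\alpha_i,\beta_i$ separately, and \eqref{eq:budget} compares them at the corners of $[0,1]^2$.

The log likelihood ratio of $A_{\tilde\xi}$ to $A_0$ is
$\ell(\tilde\xi)=\langle Z+XH_\xi,XH_{\tilde\xi}\rangle-\frac12\fn{XH_{\tilde\xi}}^2$.
The coefficient matrices involved are supported on a common set of at most $2s$ rows, and have squared Frobenius norm at most $R$. So \eqref{eq:rip} gives
\begin{equation}
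\label{eq:llr}
\ell(\tilde\xi)\le\tfrac12\fn{F_T}^2+2\delta R+\langle Z,XF_T\rangle
+\big\{\langle Z,XN\rangle-\tfrac12\fn{XN}^2\big\}.
\end{equation}
By a union bound, $\max_T\langle Z,XF_T\rangle\le C\sqrt{R(s+k)}=o(R)$ with probability tending to one.

Let $\pi_T$ be the prior mass of the configurations with agreement set $T$. We have $s-2r\le rs_0\le s$ and $p_0\ge p/(2s)$, and likewise for columns. Hence, uniformly in $T$,
\[
\pi_T\le p_0^{-s_0\sum_i\alpha_i}\,m_0^{-k_0\sum_i\beta_i}\le\exp\{-\Omega_T/2+o(R)\}.
\]
Let $\Sigma_T$ be the sum of $\pi(\tilde\xi)\exp\{\langle Z,XN\rangle-\frac12\fn{XN}^2\}$ over these configurations. Its mean given $\xi$ is $\pi_T$. By Markov's inequality, $\Sigma_T\le e^{s+k}\pi_T$ for all $T$, except with probability $(2/e)^{s+k}$.

Combine these bounds with \eqref{eq:common} and \eqref{eq:llr}. For each fixed $u>0$, with probability tending to one,
\[
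\sum_{\tilde\xi:\ \Omega_T>uR}\pi(\tilde\xi)e^{\ell(\tilde\xi)}\le\exp\{-\epsilon uR/2+o(R)\}.
\]
The full sum $\mathcal L=\sum_{\tilde\xi}\pi(\tilde\xi)e^{\ell(\tilde\xi)}$ is the density of the marginal law of $Y$ with respect to its law under $A_0$. So under the marginal law, $\Prob\{\mathcal L\le e^{-\sqrt R}\}\le e^{-\sqrt R}\to0$.

Now draw $\tilde\xi$ from the posterior, independently of $\xi$ given $Y$. The last two bounds show that $\Omega_T/R\to0$ in probability, and hence in mean, since $\Omega_T\le R$. We also have $\E\alpha_i=\E\|\bar f_i\|^2$ and $\E\beta_i=\E\|\bar g_i\|^2$. Finally $R_2\ge R/2$, and either $R_1/R\to\omega>0$ or all $f_i$ vanish. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We compress the error of $\wh A$ to a $2\times2$ matrix and show that the estimator controls only one entry of its mean. Put $\Delta_q=r^{-1/q}\E\sq{\wh A-A_\xi}$, so that $\Risk_q(\wh A)\ge r^{2/q}\Delta_q^2$. If $\Delta_q$ is infinite for one $q$, it is infinite for all $q$ and there is nothing to prove. Let $q^*\ge2$ be the exponent conjugate to $q$.

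By Lemma~\ref{lem:overlap} and Markov's inequality, there is a sequence $h\to0$ such that the $Y$-measurable set
\[
I=\{i\le r:\ \|\bar f_i\|\le h,\ \|\bar g_i\|\le h\}
\]
satisfies $\theta:=\E|I|/r\to1$. Define
\[
M=\frac1r\sum_{i\in I}U_i'(A_\xi-\wh A)V_i\in\reals^{2\times2}.
\]
For any $W\in\reals^{2\times2}$, the matrices $U_iWV_i'$ occupy disjoint rows and disjoint columns. So $\sn{\sum_{i\in I}U_iWV_i'}{q^*}\le r^{1/q^*}\sn{W}{q^*}$. By duality, $\sq{M}\le r^{-1/q}\sq{A_\xi-\wh A}$. Jensen's inequality then gives
\begin{equation}
\label{eq:compress}
\Delta_q\ge\sq{\E M}.
\end{equation}

Denote the top left entry of $\E M$ by $Dx$. The number $x$ does not depend on $q$. Since $U_i'A_\xi V_i=D\bar E(b_0)$, conditioning on $Y$ shows that the other three entries are
$\theta Db_j-r^{-1}\E\langle\wh A,K_j\rangle$ for $j=1,2,3$, where
\[
K_1=\sum_{i\in I}\bar f_ie_i',\qquad K_2=\sum_{i\in I}e_i\bar g_i',\qquad
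K_3=\sum_{i\in I}\E[f_ig_i'\mid Y].
\]
In each sum the terms occupy disjoint rows and disjoint columns, and have Frobenius norm at most $h$. For $K_3$, the latter follows from
\[
\fn{\E[f_ig_i'\mid Y]}^2=\E[\alpha_i\beta_i\mid Y]\le\E[\beta_i\mid Y]=\|\bar g_i\|^2 .
\]
Hence $\sn{K_j}{q^*}\le hr^{1/q^*}$. Also $\langle A_0,K_j\rangle=0$ and $\sq{H_\xi}\le r^{1/q}D\sqrt{2\bar\rho}$. By H\"older's inequality,
\[
r^{-1}|\E\langle\wh A,K_j\rangle|\le hr^{-1/q}\E\sq{\wh A-A_0}\le h\big(\Delta_q+D\sqrt{2\bar\rho}\big).
\]
Substituting in \eqref{eq:compress} gives
\[
\Delta_q\ge D\sq{\bar E(x)}-3(1-\theta)D\sqrt{\bar\rho}-3h\big(\Delta_q+D\sqrt{2\bar\rho}\big).
\]
Since $\sq{\bar E(x)}\ge\fn{\bar E(x)}\ge\sqrt{\bar\rho}$, we conclude that
\begin{equation}
\label{eq:master}
\Risk_q(\wh A)\ge(1-o(1))\,r^{2/q}D^2\sq{\bar E(x)}^2,
\end{equation}
where the $o(1)$ term depends on neither $q$ nor $\wh A$.

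This holds for every fixed $\epsilon$, and therefore also when $\epsilon\to0$ slowly enough. Then $\bar\rho\sim\{R/(rD^2)\}\wedge1$. It remains to evaluate \eqref{eq:master} in each regime.

In the weak regime, $\sq{\bar E(x)}^2\ge\bar\rho\to1$. This proves (i).

For (ii), the antidiagonal part of $\bar E(x)$ is the average of $\bar E(x)$ and $-J\bar E(x)J$, where $J=\diag(1,-1)$. So $\sq{\bar E(x)}^q\ge b_1^q+b_2^q$. In the separable regime, either $\omega=0$ or $\bar\rho\to0$. In both cases \eqref{eq:a} gives $b_1^2/\bar\rho\to\omega$ and $b_2^2/\bar\rho\to1-\omega$. Since $rD^2\bar\rho\sim R$, this proves (ii).

In the coupled regime, $b_j\to a_j$ and $\sq{E(x)}\ge\sqrt\rho$. So $\bar E$ may be replaced by $E$ in \eqref{eq:master}. Let $x^{(n)}$ be the point of $[0,x_1]$ nearest to $x$. By Lemma~\ref{lem:xq}, each convex function $\sq{E(\cdot)}$ has its minimizer in that interval. Hence $\sq{E(x)}\ge\sq{E(x^{(n)})}$ for all $q$, which proves (iii).
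\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the formula for $\Risk_q^*$ and the claims about the weak and separable regimes. In the coupled regime, let $\wh A$ be asymptotically minimax for $q$. Theorem~\ref{thm:lower}(iii) forces $\sq{E(x^{(n)})}\to\sq{E(x_q)}$. The interval $[0,x_1]$ is compact and the minimizer is unique, so $x^{(n)}\to x_q$. The same bound with exponent $\tilde q$ now gives the first inequality in \eqref{eq:conflict}. The second holds because $x_q\ne x_{\tilde q}$ by Lemma~\ref{lem:xq}. \qed

\end{document}
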